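# Global convergence of Error Reduction for ptychography with one random probe, and the critical probe length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Error Reduction from a random starting point for noiseless, one-dimensional, periodic ptychography that uses all $d$ shifts of a single complex Gaussian probe of length $\delta$. In this setting Error Reduction, Amplitude Flow with its standard learning rate and the Griffin–Lim algorithm are the same iteration. For $\delta=d$ we prove that any object fixed independently of the probe is recovered to accuracy $\varepsilon$ in $O(\log d+\log(1/\varepsilon))$ iterations, with probability tending to one. For objects of constant modulus we locate a transition at probe lengths of order $d/\sqrt{\log d}$. If $(\delta/d)^2\log d\to\tau\in(0,\infty]$, the probability of recovery converges to the probability $P(\tau)$ that an explicit Gaussian Fourier series has winding number zero. This limit equals one only for $\tau=\infty$, and it tends to zero as $\tau\to0$.

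## 1 Introduction

In ptychography [1], an unknown object $x\in\mathbb C^d$ is illuminated by shifted copies of a probe $w\in\mathbb C^d$, and a diffraction pattern is recorded for each shift. If all cyclic shifts are used, the data are the magnitudes of the Short-Time Fourier transform (STFT),

$$y(k,l)=\Big|\sum_{j\in\mathbb Z_d}e^{2\pi i lj/d}\,w_{j-k}\,x_j\Big|,\qquad k,l\in\mathbb Z_d. \tag{1}$$

The classical reconstruction method is Error Reduction (ER) [2, 3], known for these data as the Griffin–Lim algorithm [4]. Melnyk [5] showed that ER is a scaled gradient method for the amplitude-based loss, and that for (1) it coincides with Amplitude Flow (AF). He deduced that the loss decreases and that the steps tend to zero. This leaves open whether the iteration finds the object.

The known recovery guarantees for ER in ptychography are local [6, 7]. Other guarantees concern different algorithms, such as gradient methods with a specially constructed starting point [8], polarization with a random window [9] and direct inversion [10]. The lack of a global theory for alternating projections is pointed out in [10], and false local minimizers have been observed numerically [11].

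More is known when all measurement vectors are independent Gaussians. Waldspurger [12] proved that randomly initialized ER succeeds with order $d^2$ measurements, and Zhang [13] reduced this to $d^{3/2}$ up to logarithms. Randomly initialized gradient methods are treated in [14, 15]. These proofs depend on the independence of the measurement vectors. In (1), the $d^2$ measurements are generated by at most $d$ random numbers.

In this paper we prove global convergence of the unmodified, randomly initialized iteration for (1) with one Gaussian probe. We are not aware of an earlier guarantee of this kind for STFT measurements. A probe of full length recovers any fixed object with high probability. For objects of constant modulus the same is true when the probe length is much larger than $d/\sqrt{\log d}$. At lengths of that order the iteration may acquire a phase twist around the object which it can never remove, and we compute the limiting probability of this event.

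Comparing an iteration with its expectation is a standard strategy [13, 14]. Twisted states, and the early selection of their winding number, are familiar from rings of Kuramoto oscillators [16, 17] and from Zurek's quench argument [18]. The emergence of a smooth Gaussian field from small initial noise also appears for the Allen–Cahn equation [19]. The main new technical ingredient here is a concentration inequality in operator norm for the derivative of the ER map with a single probe.

Section 2 introduces the model and the tools. The results are stated in Section 3 and proved in Section 4. Section 5 lists what remains open.

## 2 Notation and Preliminaries

### 2.1 Definitions

Vectors in $\mathbb C^d$ are indexed by $\mathbb Z_d$ and multiplied entrywise. We write $\omega=e^{2\pi i/d}$, $\langle p,q\rangle=\sum_jp_j\bar q_j$, $\|p\|^2=\langle p,p\rangle$ and $\hat p(n)=\sum_j\omega^{nj}p_j$. We put $\operatorname{sgn}u=u/|u|$, $\operatorname{sgn}0=0$ and $\operatorname{dist}(z,x)=\min_{|s|=1}\|z-sx\|$.

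For a function $\psi$ of the scan position $k$, or of the pair $(k,l)$, we denote its mean by $\operatorname{avg}\psi$ and set $\|\psi\|_q=(\operatorname{avg}|\psi|^q)^{1/q}$. Adjoints refer to this normalization. Derivatives are real-linear, and gradients refer to the real part of the inner product.

The winding number of a sequence $(c_k)_{k\in\mathbb Z_d}$ is that of the closed polygon with these vertices around the origin, provided the polygon avoids the origin.

Throughout, $d$ is large, and $C,c>0$ are absolute constants that may change from line to line. We write $X\lesssim Y$ or $X=\tilde O(Y)$ if the size of $X$ is at most $(\log d)^CY$. The abbreviation w.h.p. means with probability tending to one. If $X\ge 0$ and $\mathbb EX\lesssim Y$, then by Markov's inequality $X\lesssim Y$ outside an event of probability $(\log d)^{-5}$. We use this without comment.

### 2.2 Ptychography with a random probe

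Let $(A_wz)(k,l)=\sum_j\omega^{lj}w_{j-k}z_j$ and $A=A_w$, so that $y=|Ax|$. Let $\delta=\delta(d)\le d$ be the probe length and $\lambda=\delta/d$. We make three assumptions.

* **(A1)** The entries $w_0,\dots,w_{\delta-1}$ are independent $\mathcal{CN}(0,1/\lambda)$, and the others vanish. The starting point is $z^0=\frac\pi4\zeta$, where $\zeta\sim\mathcal{CN}(0,I/d)$ is independent of $w$.
* **(A2)** The object $x=x(d)$ is deterministic with $\|x\|=1$. If $\delta<d$, it is a pure phase object, that is, $|x_j|=d^{-1/2}$ for all $j$.
* **(A3)** $\lambda^2\log d\to\tau\in(0,\infty]$. In particular $1/\lambda\lesssim1$.

The scalings in (A1) are only for convenience, since they do not affect the iterates $z^t$ for $t\ge1$.

Let $D_k$ be $\lambda^{-1}$ times the coordinate projection onto the window $\{k,\dots,k+\delta-1\}$. Put $\langle p,q\rangle_k=\langle D_kp,q\rangle$ and $|p|_k^2=\langle p,p\rangle_k$. For fixed $p,q$, the entries $Ap(k,l)$ and $Aq(k,l)$ are jointly complex Gaussian with covariance $\langle p,q\rangle_k$. Moreover,

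$$\operatorname{avg}D_k=I,\qquad |x|_k=1,\qquad |p|_k\le\lambda^{-1/2}\|p\|,\qquad \|\operatorname{avg}D_kv_k\|^2\le\operatorname{avg}|v_k|_k^2. \tag{2}$$

We use the local quantities

$$n_k(z)=|z|_k,\qquad c_k(z)=\langle z,x\rangle_k,\qquad \operatorname{dist}_k(z)=\min_{|s|=1}|z-sx|_k .$$

The winding number of $(c_k(z))_k$ is denoted by $\operatorname{wind}(z)$. We call $z$ *admissible* if $1/2\le n_k(z)\le2$ for all $k$.

Define $(Bz)(k)=c_k(z)$ and $K_\nu=|\delta^{-1}\sum_{j=0}^{\delta-1}\omega^{\nu j}|$ for $-d/2<\nu\le d/2$. If $\delta<d$, then $B^*B(fx)=(Sf)x$, where $S$ is the real symmetric circulant matrix with eigenvalues $K_\nu^2$. Hence the vectors $x^{[\nu]}=(\omega^{\nu j}x_j)_j$ form an orthonormal eigenbasis of $B^*B$. If $\delta=d$, then $B^*B=xx^*$ and $K_\nu=0$ for $\nu\neq0$. In both cases $\|B\|=1$, and the usual bounds for the Dirichlet kernel give

$$1-K_\nu^2\ge c\lambda^2\nu^2\quad(|\nu|\le1/\lambda),\qquad K_\nu\le\frac1{2\lambda|\nu|}. \tag{3}$$

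### 2.3 Error Reduction and Amplitude Flow

We have $A^*A=\sigma I$ with $\sigma=\|w\|^2/d$, and $\mathbb E|\sigma-1|\lesssim d^{-1/2}$. The ER iteration is

$$z^{t+1}=\mathcal E(z^t),\qquad \mathcal E=\sigma^{-1}\Phi,\qquad \Phi(z)=A^*(y\operatorname{sgn}Az). \tag{ER}$$

By [5, Corollaries 5 and 6], this is AF with learning rate $\|A\|^{-2}$ for the loss $\mathcal L(z)=\||Az|-y\|_2^2$. The descent inequality [5, (15)] reads

$$\mathcal L(\mathcal E(z))\le\mathcal L(z)-\sigma\|\mathcal E(z)-z\|^2\qquad\text{for all }z. \tag{4}$$

### 2.4 Gaussian tools

Let $g,h$ be independent standard Gaussian vectors. Pisier's inequality [20] states that a locally Lipschitz map $F$ into a finite-dimensional normed space, with derivative of polynomial growth, satisfies

$$\mathbb E\|F(g)-\mathbb EF(g)\|\le\tfrac\pi2\,\mathbb E\|DF(g)h\|. \tag{5}$$

Next, let $X(h;v,v')$ be linear or antilinear in each of $h,v,v'\in\mathbb C^d$. Freezing $v$ or $v'$ at a unit vector leaves a form in two variables. Let $V$ be the largest Frobenius norm of these forms. The bound for Gaussian matrix series [21] gives

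$$\big(\mathbb E\|X(h;\cdot,\cdot)\|^4\big)^{1/4}\le CV\sqrt{\log d}. \tag{6}$$

## 3 Results

Our first theorem concerns a probe of full length and needs no assumption on the object.

**Theorem 1** *Assume (A1) with $\delta=d$, and let $T=\frac{\log d}{\log(9/4)}+C\log\log d$. Then*

$$\inf_{\|x\|=1}\mathbb P\Big(\operatorname{dist}(z^t,x)\le(2/3)^{t-T}\text{ for all }t\ge T\Big)\to1,\qquad d\to\infty .$$

For shorter probes the outcome is governed by a random loop. With independent $\xi_\nu\sim\mathcal{CN}(0,1)$, put

$$\Xi_\tau(s)=\sum_{\nu\in\mathbb Z}\xi_\nu\,e^{-b\nu^2}e^{2\pi i\nu s},\qquad b=\frac{\pi^2\tau}{9\log(9/4)},\qquad s\in[0,1],$$

and $\Xi_\infty=\xi_0$. Let $P(\tau)$ be the probability that $\Xi_\tau$ has winding number zero around the origin.

**Theorem 2** *Assume (A1)–(A3), and let $T=\frac{\log d}{\log(9/4)}+C\lambda^{-2}\log\log d$.*

1. *With probability $P(\tau)+o(1)$, we have $\operatorname{dist}(z^t,x)\le(1-c\lambda^2)^{t-T}$ for all $t\ge T$.*
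2. *With probability $1-P(\tau)+o(1)$, for every $t\ge T$ and every $|s|=1$ there is a window $k$ with $|z^t-sx|_k\ge|x|_k$. In particular, $\operatorname{dist}(z^t,x)\ge\sqrt\lambda$ for all $t\ge T$.*

Thus, up to an event of vanishing probability, either ER converges linearly to the object or some illuminated region always has a relative error of at least 100%. The next statement shows that $d/\sqrt{\log d}$ is the scale of the transition.

**Proposition 3** *Almost surely $\Xi_\tau$ has no zeros. For finite $\tau$ we have $0<P(\tau)<1$. Moreover, $P(\tau)\to P(\infty)=1$ as $\tau\to\infty$, and $P(\tau)\to0$ as $\tau\to0$.*

Success from a random start does not mean that traps are absent.

**Corollary 4** *Assume (A1)–(A3) and $\lambda\to0$. Then w.h.p. ER fails to converge to $x$, up to a global phase, from every starting point within distance $\lambda$ of the twisted object $x^{[1]}$.*

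Hence, for $d/\sqrt{\log d}\ll\delta\ll d$, the iteration has open sets of bad starting points, and a random start avoids them.

The proof follows the iteration through three stages. At first, the component of $z^t$ along $x^{[\nu]}$ grows by a factor close to $1+K_\nu^2/2$ per step. This lasts about $\log d/\log(9/4)$ steps and turns the initial white noise into the profile $\Xi_\tau$. Next, the modulus of the profile saturates while its phase hardly moves. Finally, the loss is so small that (4) forbids any change of the winding number, and the phase flattens out if that number is zero.

## 4 Proofs

### 4.1 Concentration for a single probe

For a function $\psi$ on $\mathbb Z_d^2$ and a vector $p$, let $T^0(\psi)$, $T^+(\psi,p)$ and $T^-(\psi,p)$ be the coefficient matrices of the following forms in $(h,v')$:

$$\operatorname{avg}(\psi\,A_hv'),\qquad\operatorname{avg}(\psi\,A_hp\,Av'),\qquad\operatorname{avg}(\psi\,\overline{A_hp}\,Av').$$

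Put $\psi^\flat(n,m)=\operatorname{avg}_{k,l}\psi(k,l)\omega^{kl+nl+mk}$, so that $\sum_{n,m}|\psi^\flat(n,m)|^2=\|\psi\|_2^2$.

**Lemma 5** *Fix $p$ with $\|p\|\le2$. There is a random variable $\Lambda\ge1$ with $\mathbb E\Lambda^4\lesssim1$ such that, for all $\psi$ and all unit vectors $v$,*

$$\|Av\|_4\le\Lambda, \tag{7}$$

$$\|T^0(\psi)\|_F+\|T^\pm(\psi,p)\|_F\le\Lambda d^{-1/2}\|\psi\|_2, \tag{8}$$

$$\|T^-(\psi,v)\|_F\le\Lambda d^{-1/4}\|\psi\|_2,\qquad\|T^+(\psi,v)\|_F^2\le\Lambda^2\|\psi\|_2\max|\psi^\flat|. \tag{9}$$

*Proof* Write $v^{(m)}_j=v_{j+m}\bar v_j$. Parseval's identity in $l$ and then in $k$ gives the familiar ambiguity function formula

$$\|Av\|_4^4=d^{-2}\sum_{m,n}\big|\widehat{v^{(m)}}(n)\big|^2\big|\widehat{w^{(m)}}(-n)\big|^2. \tag{10}$$

We have $|\widehat{v^{(m)}}|\le1$ and $\sum_{m,n}|\widehat{v^{(m)}}(n)|^2=d$. Separating $m=0$, we bound (10) by

$$d^{-1}\sum_j|w_j|^4+d^{-1}\max_{m\ne0,\,n}\big|\widehat{w^{(m)}}(n)\big|^2 .$$

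For $m\ne0$, the quantity $\widehat{w^{(m)}}(n)$ is a centered Gaussian quadratic form of Frobenius norm $\lesssim\sqrt d$. By the Hanson–Wright inequality [22], the last display has expectation $\lesssim1$. This proves (7). The same bound holds for the reflected probe $\check w_j=w_{-j}$.

Let $\tilde\psi(k,m)=\operatorname{avg}_l\psi(k,l)\omega^{lm}$, so that $\sum_{k,m}|\tilde\psi(k,m)|^2=d\|\psi\|_2^2$. The entries of the three matrices are $T^0_{a,j}=d^{-1}\tilde\psi(j-a,j)$ and

$$T^+_{a,n-a}=\frac1d\sum_k\tilde\psi(k,n+k)\,p_{a+k}w_{n-a-k},\qquad T^-_{a,a+n}=\frac1d\sum_k\tilde\psi(k,n-k)\,\bar p_{a+k}w_{a+n-k}.$$

The bound for $T^0$ follows at once. Parseval's identity in $a$ gives

$$\|T^+(\psi,p)\|_F^2=d^{-1}\sum_{n,m}|A_{\check w}p(n,m)|^2\,|\psi^\flat(n,-m)|^2 .$$

For fixed $p$, the maximum of $|A_{\check w}p|$ is a maximum of $d^2$ Gaussians of variance $\lesssim1$, which gives (8). For an arbitrary $v$ in place of $p$, the Cauchy–Schwarz inequality bounds the right side by $\|A_{\check w}v\|_4^2\|\psi\|_2\max|\psi^\flat|$, which gives (9).

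Finally, $\|T^-(\psi,p)\|_F^2\le d^{-1}\|\psi\|_2^2\max_n\|Y_n\|^2$, where $(Y_n)_{a,k}=\bar p_{a+k}w_{a+n-k}$. Write $Y_n=\sum_jw_jY_{n,j}$. Each $Y_{n,j}$ has at most one nonzero entry in each row and column, and

$$\sum_jY_{n,j}Y_{n,j}^*=\sum_jY_{n,j}^*Y_{n,j}=\|p\|^2I.$$

For fixed $p$, the Gaussian series bound applied to $\bigoplus_nY_n$ yields (8).

For an arbitrary $v$ in place of $p$, the entry $(a+m,a)$ of $Y_nY_n^*$ is $(\overline{v^{(m)}}*w^{(m)})(2a+n)$. The map $a\mapsto2a$ is at most two-to-one. Thus (10) gives $\|Y_n\|^4\le\|Y_nY_n^*\|_F^2\le2d\|Av\|_4^4$, which yields (9). ∎

**Lemma 6** *Fix an admissible $z$ and $r\in[d^{-1/3},1]$. Let $X=Ax$, $Z=Az$ and $U=\max(|Z|,r)$. Let $\phi(k,l)=\phi_k(X(k,l),Z(k,l))$ with locally Lipschitz functions $\phi_k$, and suppose that $|\phi_k|\le C(1+|X|)(1+U^{-1})$.*

*(a) If $|\nabla\phi_k|\le C(1+|X|)(1+U^{-1})$, then $\mathbb E\|A^*\phi-\mathbb EA^*\phi\|\lesssim d^{-1/2}$.*

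*(b) If $|\nabla\phi_k|\le C(1+|X|)(1+U^{-2})$, then both forms $Q(v,v')=\operatorname{avg}(\phi\,Av\,\overline{Av'})$ and $Q(v,v')=\operatorname{avg}(\phi\,Av\,Av')$ satisfy*

$$\mathbb E\|Q-\mathbb EQ\|\lesssim\epsilon(r):=d^{-1/4}r^{-1/2}+d^{-1/2}r^{-3/2}.$$

*Proof* Each entry of $Z$ has a bounded planar density. The corresponding entry of $X$ is a bounded multiple of it plus an independent Gaussian. Hence $\mathbb E(1+|X|)^4U^{-q}\lesssim1+r^{2-q}$ for $0\le q\le8$. It follows that $\mathbb E\|\phi\|_2^2\lesssim1$ and $\mathbb E\|\phi\|_4^4\lesssim r^{-2}$. In case (a) we have $\mathbb E\|\nabla\phi\|_2^2\lesssim1$. In case (b) we have $\mathbb E\|\nabla\phi\|_2^2\lesssim r^{-2}$ and $\mathbb E\|\nabla\phi\|_4^4\lesssim r^{-6}$.

Write $w=\chi g$, where $g$ is standard Gaussian and $\chi$ is $\lambda^{-1/2}$ times an indicator. The factor $\chi$ changes the Frobenius norms below by at most $\lambda^{-1/2}\lesssim1$. The derivative of $\phi$ in the direction $h$ is a sum of four terms. Each is a coefficient bounded by $C|\nabla\phi|$ times $A_{\chi h}p$ or its conjugate, with $p\in\{x,z\}$. We take one $\Lambda$ for both choices of $p$.

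(a) Up to conjugation, the derivative of $A^*\phi$ is given by matrices $T^0$ and $T^\pm(\cdot,p)$. Their Frobenius norms are $\lesssim\Lambda d^{-1/2}(\|\phi\|_2+\|\nabla\phi\|_2)$ by (8). Now apply (5).

(b) We apply (5), and then (6) conditionally on $w$. There are three cases, again up to conjugation.

* The derivative falls on $\phi$. Freezing either argument at $v$ leaves $T^\pm(\psi,p)$ with $|\psi|\le C|\nabla\phi||Av|$. By (7) and (8), its norm is at most $C\Lambda^2d^{-1/2}\|\nabla\phi\|_4$.
* The derivative falls on one factor $A$, and the argument of the other factor is frozen. This leaves $T^0$, with norm at most $\Lambda^2d^{-1/2}\|\phi\|_4$.
* The derivative falls on the factor whose argument is frozen. This leaves $T^-$ or $T^+$ with weight $\phi$ or $\bar\phi$, and (9) applies. The matrix $T^+(\phi,v)$ occurs only for the second form.

By Hölder's inequality it remains to show that $\mathbb E\max|\phi^\flat|\lesssim d^{-1/2}r^{-1}$. Since $\mathbb E\phi(k,l)$ does not depend on $l$, we have $|\mathbb E\phi^\flat|\lesssim1/d$. Since $\|A_hp\|_2=d^{-1/2}\|h\|\|p\|$, the derivative of each $\phi^\flat(n,m)$ in a Gaussian direction has variance $\lesssim\|\nabla\phi\|_2^2/d$. Inequality (5) in the maximum norm finishes the proof. ∎

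### 4.2 The averaged iteration

Let $M(z)=\mathbb E\Phi(z)$, where the expectation is over the probe. Write $n=n_k(z)$ and $\rho=|c_k(z)|/n$. The classical formula for correlated Rayleigh variables [23] gives

$$F_k(z):=\mathbb E\big[y|Az|\big](k,l)=nH(\rho),\qquad H(\rho)=\tfrac\pi4\,{}_2F_1\big(-\tfrac12,-\tfrac12;1;\rho^2\big)=\tfrac\pi4\Big(1+\tfrac{\rho^2}4+\tfrac{\rho^4}{64}+\cdots\Big).$$

All coefficients of this series are positive. Gauss's summation formula gives $H(1)=1$ and $H'(1)=1/2$. In particular, $H-\rho H'$ decreases from $\pi/4$ to $1/2$.

As in [5], we smooth the singularity of the iteration. Let $s_r:\mathbb C\to\mathbb C$ be smooth, with $|s_r|\le1$, $s_r(u)=\operatorname{sgn}u$ for $|u|\ge r$, and $|D^js_r(u)|\le C\max(|u|,r)^{-j}$ for $j=1,2$. Let $\Phi_r(z)=A^*(y\,s_r(Az))$, and let $J_r(z)$ be its derivative.

**Lemma 7** *At admissible points, $M$ has a continuous derivative $J$, and*

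$$M(z)=\operatorname{avg}D_kM_k(z),\qquad M_k(z)=\frac{H-\rho H'}{n}\,z+H'(\rho)\operatorname{sgn}(c_k)\,x. \tag{11}$$

*The derivative of $M_k$ has norm at most $\kappa_k$ with respect to $|\cdot|_k$, and $\|J\|\le\max_k\kappa_k$, where*

$$\kappa_k(z)=\min\big\{C,\ \ \tfrac32+C|c_k|+C|n_k-\tfrac\pi4|,\ \ 1+C\operatorname{dist}_k(z)\big\}. \tag{12}$$

*Furthermore, $\|\mathbb E\Phi_r-M\|\le Cr^2$ and $\|\mathbb EJ_r-J\|\le Cr$ for $0<r\le1$.*

*Proof* Let $Z=Az$, and let $J$ be the symmetric real-linear map with quadratic form $\operatorname{avg}F_k''$, where

$$F_k''(z)[v,v]=\mathbb E\Big[\frac{y}{|Z|}\big(\operatorname{Im}(\overline{\operatorname{sgn}Z}\,Av)\big)^2\Big](k,l).$$

Smoothing changes the integrands only where $|Z|\le r$. Conditioning on $Z$ and using $\mathbb P(|Z|\le r)\le Cr^2$ and $\mathbb E|Z|^{-1}1_{|Z|\le r}\le Cr$ gives the last two bounds of the lemma, window by window. Letting $r\to0$ shows that $F_k''$ is the Hessian of $F_k$, that it is continuous, and that $J$ is the derivative of $M$. Since $M$ is the gradient of $\operatorname{avg}F_k$, differentiating $nH(\rho)$ gives (11).

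The variable $1/|Z|$ is bounded in $L^{3/2}$, so Hölder's inequality gives $0\le F_k''[v,v]\le C|v|_k^2$. Inserting $y\le|Z|+|A(z-sx)|$ gives the third bound in (12) in the same way. For small $\rho$, the series $F_k=\frac\pi4(n+|c_k|^2/(4n)+\cdots)$ gives

$$F_k''[v,v]=|v|_k^2-\frac{(\operatorname{Re}\langle v,z\rangle_k)^2}{n^2}+\frac12|\langle v,x\rangle_k|^2+O\big(|c_k|+|n-\tfrac\pi4|\big)|v|_k^2, \tag{13}$$

and the second bound follows. ∎

### 4.3 One step of ER and the first iterations

From now on $\gamma=1/100$.

**Lemma 8** *Fix an admissible $z$. With probability at least $1-(\log d)^{-3}$, all $e$ with $\|e\|\le1$ satisfy*

$$\|\mathcal E(z+e)-M(z)-J(z)e\|\lesssim d^{-1/2+2\gamma}+d^{-\gamma}\|e\|+\|e\|^{4/3}.$$

*Proof* Since $\|\Phi\|\le\sigma$ and $|\sigma-1|\lesssim d^{-1/2}$, we may replace $\mathcal E$ by $\Phi$. Take $r=d^{-1/3+\gamma}$, so that $\epsilon(r)+r\lesssim d^{-\gamma}$. Lemmas 6 and 7 give $\|\Phi_r(z)-M(z)\|\lesssim d^{-1/2}$ and $\|J_r(z)-J(z)\|\lesssim d^{-\gamma}$.

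Put $E=Ae$. Taylor's formula where $|Z|>2r$ and $|E|\le|Z|/2$, and the trivial bound elsewhere, show that

$$|\operatorname{sgn}(Z+E)-s_r(Z)-Ds_r(Z)E|\le C1_{|Z|\le2r}+C\min\{|E|/U,\ |E|^2/U^2\}.$$

For every $R\ge1$, the minimum is at most $2(U^{-1}-R)_+|E|+4R^2|E|^2$. We multiply by $y|Av|$, where $\|v\|=1$, and average.

By (7), the indicator contributes at most $C\Lambda\|y1_{|Z|\le2r}\|_{4/3}\lesssim r^{3/2}\le d^{-1/2+2\gamma}$, and the quadratic term contributes at most $C\Lambda^4R^2\|e\|^2$. For the remaining term, apply Lemma 6(b) to $\phi=y(U^{-1}-R)_+$. The expected Hermitian form has norm at most $C/R$. By the Cauchy–Schwarz inequality, this term contributes $\lesssim(R^{-1}+d^{-\gamma})\|e\|$.

These bounds hold simultaneously for all powers of two $R\le d^\gamma$. Choosing the largest one with $R\le\|e\|^{-1/3}$ proves the lemma. ∎

The error in Lemma 8 exceeds the initial correlation with $x$, which has order $d^{-1/2}$. We therefore need a finer estimate in the growing directions. Put $G=I+\frac12B^*B$. By Gaussian tail bounds, w.h.p. for all $k,k'$,

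$$\big||\zeta|_k-1\big|+|\langle\zeta,x\rangle_k|+|\langle D_{k'}\zeta,x\rangle_k|\lesssim d^{-1/2}. \tag{14}$$

We assume (14) from now on. Define $Ne=\operatorname{avg}_k|z^0|_k^{-2}\operatorname{Re}\langle e,z^0\rangle_kD_kz^0$. This map is symmetric and satisfies $0\le N\le I$. By (11), (13) and (14),

$$M(z^0)=Gz^0+\tilde O(d^{-1/2}),\qquad J(z^0)=G-N+\tilde O(d^{-1/2}),\qquad\|BN\|=\|NB^*\|\lesssim d^{-1/2}. \tag{15}$$

**Lemma 9** *W.h.p., all $e$ with $\|e\|\le d^{-1/4}$ satisfy*

$$\big\|B\big(\mathcal E(z^0+e)-G(z^0+e)\big)\big\|_2\lesssim d^{-3/4}+d^{-1/16}\|e\|.$$

*Proof* Since $\|BG(z^0+e)\|_2\lesssim d^{-1/2}+\|e\|$, we may again replace $\mathcal E$ by $\Phi$. Let $v_k=D_kx$, so that $(Bz)(k)=\langle z,v_k\rangle$. W.h.p., all entries of $y$ and of all $Av_k$ are $\lesssim1$.

First let $e=0$ and condition on $w$. The entries of $u=\sigma^{-1/2}A\zeta$ are standard complex Gaussians. Write $\operatorname{sgn}u=\frac{\sqrt\pi}2u+q(u)$. The function $q$ is odd and orthogonal to linear functions, so its Hermite expansion starts in degree three. For two entries with correlation $\varrho$, the covariance of the values of $q$ is thus at most $|\varrho|^3$ in modulus.

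For the entries $(k,l)$ and $(k',l')$ we have $|\varrho|=|A\bar w(k-k',l-l')|/\|w\|^2$. By (7), the mean of $|\varrho|^3$ over all pairs is at most $\Lambda^3\|w\|^{-3}\lesssim d^{-3/2}$. Hence $\operatorname{avg}(y\,q(u)\overline{Av_k})$ has second moment $\lesssim d^{-3/2}$.

The linear part contributes $\frac{\sqrt\pi}{2\sqrt\sigma}Q(\zeta,v_k)$, where $Q(v,v')=\operatorname{avg}(y\,Av\,\overline{Av'})$. From $\mathbb Ey=\sqrt\pi/2$ and $\mathbb Ey^3=3\sqrt\pi/4$ we obtain $\mathbb EQ(v,v')=\frac{\sqrt\pi}2\langle Gv,v'\rangle$. Lemma 6(b) with $r=1$ gives $\|Q-\mathbb EQ\|\lesssim d^{-1/4}$. As $\zeta$ is independent of $w$, the variable $(Q-\mathbb EQ)(\zeta,v_k)$ has second moment $\lesssim d^{-3/2}$. Averaging over $k$ proves the claim for $e=0$.

For general $e$, condition on $\zeta$ instead. Take $r=d^{-1/8}$, $Z=Az^0$ and $E=Ae$. Then

$$|\operatorname{sgn}(Z+E)-\operatorname{sgn}Z-Ds_r(Z)E|\le C1_{|Z|\le2r}\frac{|E|}{|Z|}+C\Big(\frac{|E|}{|Z|}\Big)^{5/4}.$$

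By Hölder's inequality and (7), the mean of the right side is at most

$$C\|E\|_4\big\|1_{|Z|\le2r}/Z\big\|_{4/3}+C\|E\|_4^{5/4}\|1/Z\|_{20/11}^{5/4}\lesssim r^{1/2}\|e\|+\|e\|^{5/4}\lesssim d^{-1/16}\|e\|.$$

The same bound therefore holds for every entry of $B(\Phi(z^0+e)-\Phi(z^0)-J_r(z^0)e)$. Finally, Lemmas 6 and 7 and (15) give $BJ_r(z^0)=BG+\tilde O(d^{-1/8})$. ∎

Put $a_t=(3/2)^td^{-1/2}$. We have $G^t-I=\frac12B^*\sum_{s<t}(I+\frac12BB^*)^sB$, and so (14) gives

$$G^tz^0=z^0+B^*\psi_t\quad\text{with}\quad\|\psi_t\|_2\lesssim a_t. \tag{16}$$

Let $t_1$ be the first $t$ with $(3/2)^t\ge d^{3\gamma}$.

**Lemma 10** *W.h.p., $\|z^{t_1}-G^{t_1}z^0\|\lesssim d^{-1/2+2\gamma}$.*

*Proof* Let $\Delta_t=z^t-G^tz^0$. Suppose that $t<t_1$ and that $\|\Delta_s\|\le d^{-1/2+3\gamma}$ for all $s\le t$. Then $\|z^s-z^0\|\lesssim d^{-1/2+3\gamma}$ by (16). Lemma 9 gives

$$\|B\Delta_{s+1}\|_2\le\tfrac32\|B\Delta_s\|_2+\tilde O(d^{-9/16+3\gamma}).$$

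Hence $\|B\Delta_s\|_2\lesssim d^{-9/16+6\gamma}\le d^{-1/2}$. Lemma 8 at the point $z^0$, together with (15), gives

$$\Delta_{s+1}=(I-N)\Delta_s+\tfrac12B^*B\Delta_s-NB^*\psi_s+\tilde O(d^{-1/2+2\gamma})=(I-N)\Delta_s+\tilde O(d^{-1/2+2\gamma}).$$

Since $\|I-N\|\le1$ and $t_1\le\log d$, we get $\|\Delta_{t+1}\|\lesssim d^{-1/2+2\gamma}$, uniformly in $t$. This closes the induction. ∎

### 4.4 Points of small loss

**Lemma 11** *There is an absolute constant $C_0$ such that, w.h.p., every $z$ with $\operatorname{dist}(z,x)\le(\log d)^{-C_0}$ satisfies $\operatorname{dist}(\mathcal E(z),x)\le(1-c\lambda^2)\operatorname{dist}(z,x)$. For $\delta=d$ the factor may be replaced by $2/3$.*

*Proof* After multiplying $z$ by a global phase, $z=x+e$ with $\|e\|=\operatorname{dist}(z,x)$ and $\operatorname{Im}\langle e,x\rangle=0$. Let $X=Ax$ and $E=Ae$. Almost surely $X$ has no zero entry, and

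$$\big|y\operatorname{sgn}(X+E)-X-\tfrac12\big(E-(\operatorname{sgn}X)^2\bar E\big)\big|\le C\min\{|E|,|E|^2/y\}\le C|E|^{3/2}y^{-1/2}.$$

After applying $A^*$, this remainder has norm at most $C\Lambda^{5/2}\|y^{-1/2}\|_{8/3}\|e\|^{3/2}\lesssim\|e\|^{3/2}$. The linear part differs from $J_r(x)e$ by at most $C\Lambda^2\|1_{y\le r}\|_2\|e\|\lesssim r\|e\|$. With $r=d^{-1/8}$, Lemmas 6 and 7 give

$$\mathcal E(x+e)-x=J(x)e+\tilde O\big(d^{-1/8}\|e\|+\|e\|^{3/2}\big).$$

Taking the expectation of the linear part shows that $J(x)e=\frac12(e-B^*\overline{Be})$. If $\delta=d$, the norm of this vector is at most $\|e\|/2$. If $\delta<d$, write $e=fx$. Then $J(x)e=\frac12(f-S\bar f)x$, and $\operatorname{Im}f$ has mean zero. By (3),

$$\|J(x)e\|\le\tfrac12\big(1+\max_{\nu\ne0}K_\nu^2\big)\|e\|\le(1-c\lambda^2)\|e\|.$$

The error terms are absorbed if $C_0$ is large. ∎

The next lemma turns the descent inequality into a conservation law.

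**Lemma 12** *Let $\varepsilon_d\to0$. W.h.p., for every $z$ with $\mathcal L(z)\le\varepsilon_d\lambda$, the winding number is defined and constant along the whole ER orbit of $z$.*

*Proof* Fix a small absolute constant $\theta>0$. Divide the scan positions into consecutive blocks with lengths between $\theta\delta/2$ and $\theta\delta$. For fixed $z$,

$$\mathbb E|Az|^2=n_k^2,\qquad\mathbb E\,e^{-y^2}|Az|^2=\tfrac12n_k^2-\tfrac14|c_k|^2 .$$

Apply Lemma 6(b) at the point $x$, with $r=1$, to the weights $1$ and $e^{-y^2}$ restricted to each of the $O(1/\lambda)$ blocks. W.h.p., the block means of $|Az|^2$ and $e^{-y^2}|Az|^2$ then equal their expectations up to $o(\|z\|^2)$, simultaneously for all $z$.

If $\mathcal L(z)\le\varepsilon_d\lambda$, then $\|z\|\le2$ and every block mean of $(|Az|-y)^2$ is $o(1)$. Comparing $z$ with $x$ shows that the block means of $n_k^2$ and of $|c_k|^2$ are $1+o(1)$. Thus each block contains a position with $n_k^2\le2$. Every window is covered by a bounded number of the corresponding windows, so $\max_kn_k\le C$.

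By (A2) and the Cauchy–Schwarz inequality,

$$|c_k-c_{k'}|\le(n_k+n_{k'})\sqrt{|k-k'|/\delta}.$$

Each block contains a position with $|c_k|\ge1-o(1)$. For small $\theta$ we conclude that $\min_k|c_k|\ge1/2$ and $\max_k|c_{k+1}-c_k|=o(1)$. The polygon therefore stays at distance at least $1/3$ from the origin.

By (4), $\mathcal E(z)$ satisfies the same loss bound. By (2) and (4), each vertex moves by at most $(\mathcal L(z)/(\lambda\sigma))^{1/2}=o(1)$ in one step. Hence the winding number does not change. ∎

We now turn to the averaged iteration. Put $\bar{\mathcal L}=\mathbb E\mathcal L$ and $\mathcal D(z)=\operatorname{avg}\operatorname{dist}_k(z)^2$. Window $k$ contributes $(n-1)^2+2n(1-H(\rho))$ to $\bar{\mathcal L}$ and $(n-1)^2+2n(1-\rho)$ to $\mathcal D$. Since $H$ is convex and $H(\rho)\ge\rho$, we obtain the first part of

$$(1-\tfrac\pi4)\mathcal D\le\bar{\mathcal L}\le\mathcal D,\qquad\bar{\mathcal L}(M(z))\le\bar{\mathcal L}(z)-\|z-M(z)\|^2. \tag{17}$$

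The second part holds because $\bar{\mathcal L}(z')\le\|z'\|^2+1-2\operatorname{Re}\langle z',M(z)\rangle$ for all $z'$, with equality at $z'=z$.

**Lemma 13** *Let $\mathcal D=\mathcal D(z)\le c_0\lambda$, where $c_0$ is a small absolute constant. Then $\max_k\operatorname{dist}_k(z)\le C\sqrt{\mathcal D/\lambda}$ and $\operatorname{wind}(M(z))=\operatorname{wind}(z)$. If $\operatorname{wind}(z)=0$, then*

$$\operatorname{dist}(z,x)\le C\lambda^{-1}\sqrt{\mathcal D},\qquad\bar{\mathcal L}(M(z))\le(1-c\lambda^2)\bar{\mathcal L}(z).$$

*Proof* Let $m_k^2=\delta^{-1}\sum_{|i|\le3\delta}\operatorname{dist}_{k+i}(z)^2$. Then $\operatorname{avg}m_k^2\le7\mathcal D$ and $m_k^2\le7\mathcal D/\lambda$.

Divide $[k-3\delta,k+3\delta]$ into blocks with lengths between $\delta/8$ and $\delta/4$. In each block choose a position whose local distance is at most $Cm_k$. Consecutive chosen windows share at least half of their entries, so by (A2) their optimal phases differ by at most $Cm_k$. These boundedly many windows cover $[k-\delta,k+2\delta]$. Hence there is $|s|=1$ such that

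$$|c_{k'}-s|\le|z-sx|_{k'}\le Cm_k\qquad\text{for }|k'-k|\le\delta. \tag{18}$$

This proves the first claim and shows that the polygon $(c_k)$ stays close to the unit circle. By (2) and (17), applying $M$ moves each vertex by at most $\sqrt{c_0}$. The winding number is therefore preserved.

Now let $\operatorname{wind}(z)=0$. Then $\operatorname{sgn}c_k=e^{i\theta_k}$ for a real vector $\theta$ on $\mathbb Z_d$ with $|\theta_{k'}-\theta_k|\le Cm_k$ whenever $|k'-k|\le\delta$. After a global phase change, $\theta_0=0$. Divide $\mathbb Z_d$ into blocks with lengths between $\delta/4$ and $\delta/2$, and pass along the positions that minimize $m_k$ in each block. This gives

$$\max|\theta|\le C\lambda^{-1}\operatorname{avg}m_k\le C\lambda^{-1}\sqrt{\mathcal D}.$$

Also $|z-e^{i\theta}x|_k\le Cm_k$, so $\|z-e^{i\theta}x\|\le C\sqrt{\mathcal D}$. The bound on $\operatorname{dist}(z,x)$ follows.

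We test $z-M(z)$ against $v=z-e^{i\theta}x+i\theta z$, which satisfies $\|v\|\le C\lambda^{-1}\sqrt{\mathcal D}$. Let $g_k=z-M_k(z)$ and $e_k=z-e^{i\theta_k}x$, so that $|e_k|_k=\operatorname{dist}_k(z)$. By (12), $|g_k|_k\le Cm_k$. By (11), $\operatorname{Re}\langle g_k,iz\rangle_k=0$ and

$$\operatorname{Re}\langle g_k,e_k\rangle_k=(n-H)(n-\rho)+(1-\rho^2)H'\ge\tfrac13|e_k|_k^2 .$$

For the inequality we used that $|e_k|_k^2=(n-1)^2+2n(1-\rho)$ is small, that $0\le1-H\le1-\rho$, and that $H'(1)=1/2$. Moreover,

$$v-i\theta_kz-e_k=i(\theta-\theta_k)e_k+e^{i\theta_k}\big(1+i(\theta-\theta_k)-e^{i(\theta-\theta_k)}\big)x$$

has $|\cdot|_k$-norm at most $Cm_k^2$. For small $c_0$ it follows that

$$\operatorname{Re}\langle z-M(z),v\rangle=\operatorname{avg}\operatorname{Re}\langle g_k,v\rangle_k\ge\tfrac13\mathcal D-C\operatorname{avg}m_k^3\ge\tfrac14\mathcal D .$$

Thus $\|z-M(z)\|^2\ge c\lambda^2\mathcal D$, and (17) completes the proof. ∎

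### 4.5 The averaged orbit

Define $\bar z^{t_1}=G^{t_1}z^0$ and $\bar z^{t+1}=M(\bar z^t)$. Here the bar marks the averaged orbit and does not denote conjugation. This orbit does not depend on the probe.

We build $\Xi_\tau$ from the coefficients $\xi_\nu=\sqrt d\,\langle\zeta,x^{[\nu]}\rangle$, using only $\nu=0$ if $\delta=d$, and from independent Gaussians for all other $\nu$. Let $W$ be its winding number.

**Lemma 14** *There are deterministic times $T_1\le T_2\le T$, with $T$ as in Theorem 2, such that w.h.p. the points $\bar z^{t_1},\dots,\bar z^{T_2}$ are admissible and the following hold.*

1. $\prod_{t=t_1}^{T_2-1}\max\{1,\|J(\bar z^t)\|\}\le d^{1/2-3\gamma+o(1)}$.
2. $\mathcal D(\bar z^{T_1})\le(\log d)^{-1+o(1)}$ *and* $\operatorname{wind}(\bar z^{T_1})=W$.
3. *If $W=0$, then $\operatorname{dist}(\bar z^{T_2},x)\le\frac12(\log d)^{-C_0}$.*

*Proof* **Step 1: linear growth.** Let $t_2$ be the first $t$ with $a_t\ge(\log d)^{-C_1}$, and put $a=a_{t_2}$. The large constant $C_1$ is chosen below, and the implied constants in this step do not depend on it.

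Let $t\le t_2$. By (14) and (16), $|\langle z^0,B^*\psi_t\rangle_k|\lesssim d^{-1/2}a_t$. Thus the point $G^tz^0$ has $|c_k|\lesssim a_t$ and $|n_k-\pi/4|\lesssim d^{-1/2}+a_t^2$. Inserting the series for $H$ into (11) gives

$$\|M(G^tz^0)-G^{t+1}z^0\|\lesssim d^{-1/2}+a_t^2 .$$

Let $q_t=\|\bar z^t-G^tz^0\|/a_t$, so that $q_{t_1}=0$. As long as $q_t\le1$, (12) gives $\|J\|\le\frac32+\tilde O(a_t)$ on the segment between the two points. Hence

$$q_{t+1}\le q_t+\tilde O(d^{-1/2}/a_t+a_t),$$

and summing the geometric series gives $q_t\lesssim d^{-3\gamma}+a_t$. For large $C_1$ we conclude that

$$\|\bar z^{t_2}-G^{t_2}z^0\|\le a/\log d. \tag{19}$$

These steps contribute at most $Ca/a_{t_1}$ to the product in claim 1.

**Step 2: the profile.** By the spectral decomposition of $B^*B$,

$$G^{t_2}z^0=z^0+afx,\qquad f_j=\frac\pi4\sum_\nu\mu_\nu\xi_\nu\omega^{\nu j},\qquad\mu_\nu=(2/3)^{t_2}\big[(1+K_\nu^2/2)^{t_2}-1\big].$$

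By (3), $0\le\mu_\nu\le e^{-ct_2\lambda^2\nu^2}$ for $|\nu|\le1/\lambda$. For the other $\nu$ we have $\mu_\nu\le t_2(3/4)^{t_2}(\lambda\nu)^{-2}$, and these terms sum to at most $d^{-c}$.

Note that $t_2\sim\log d/\log(9/4)$. If $\tau<\infty$, then $1-K_\nu^2\sim\pi^2\lambda^2\nu^2/3$ for fixed $\nu\ne0$, and so $\mu_\nu\to e^{-b\nu^2}$. If $\tau=\infty$, then $\mu_\nu\to0$ for $\nu\ne0$. In both cases $\mu_0\to1$, and the convergence holds in $\ell^1$ by domination. Therefore $\max_j|f_j-\frac\pi4\Xi_\tau(j/d)|\to0$ in probability. In addition,

$$\mathbb E\max_{|j-j'|\le\delta}|f_j-f_{j'}|\le C\sum_\nu\mu_\nu\min\{1,\lambda|\nu|\}\le\frac C{t_2\lambda}+Cd^{-c}=O\big((\log d)^{-1/2}\big).$$

Put $\Gamma=\log\log d$. The loop $\Xi_\tau$ is continuous and, by Proposition 3, has no zeros. So w.h.p. $f$ has winding number $W$, and

$$\Gamma^{-1}\le|f_j|\le\Gamma,\qquad|f_j-f_{j'}|\le\Gamma(\log d)^{-1/2}\quad\text{for }|j-j'|\le\delta. \tag{20}$$

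**Step 3: saturation.** Suppose that $x$ and $\zeta'$ are orthonormal for $\langle\cdot,\cdot\rangle_k$, and let $\alpha\in\mathbb C$ and $\beta>0$. By (11), $M_k(\alpha x+\beta\zeta')=\alpha'x+\beta'\zeta'$, where

$$(\alpha',\beta')=\Theta(\alpha,\beta):=\Big(\operatorname{sgn}(\alpha)\big(\rho H+(1-\rho^2)H'\big),\ \sqrt{1-\rho^2}\,(H-\rho H')\Big)$$

and $\rho=|\alpha|/\sqrt{|\alpha|^2+\beta^2}$. The map $\Theta$ inherits the derivative bounds (12), and its values have length between $\pi/4$ and $1$.

Let $q=|\alpha|/\beta$. The value $\Theta(\alpha,\beta)$ lies within $Cq$ of $(0,\pi/4)$ and within $C/q$ of $(\operatorname{sgn}\alpha,0)$. One application of $\Theta$ multiplies $q$ by

$$1+\frac{H'(\rho)}{\rho(H-\rho H')}\in\big[\tfrac32,\ \tfrac32+Cq^2\big].$$

Define $(\alpha^s_j,\beta^s_j)=\Theta^s(af_j,\pi/4)$. Let $s_1$ be the last $s$ with $a(3/2)^s\le\Gamma^{-2}$, and put $s_2=s_1+\lceil C\log\Gamma\rceil$ and $s_3=s_2+\lceil C\Gamma\rceil$. Then $s_3=O(\Gamma)$. By (20) and the growth of $q$, the pair $(\alpha_j^s,\beta_j^s)$ lies

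* within $C/\Gamma$ of $(0,\pi/4)$ for $s\le s_1$,
* within $C/\Gamma$ of $(\operatorname{sgn}f_j,0)$ for $s\ge s_2$,
* within $1/\log d$ of $(\operatorname{sgn}f_j,0)$ for $s=s_3$.

Put $L_s=\frac32+C/\Gamma$ for $s<s_1$, $L_s=C$ for $s_1\le s<s_2$, and $L_s=1+C/\Gamma$ for $s\ge s_2$. By (12), $L_s$ bounds $\kappa_k$ within local distance $1/\Gamma$ of these states. The products $\Pi_s=L_0\cdots L_{s-1}$ satisfy $\Pi_{s_3}\le\Gamma^C/a$. Set

$$\eta_s=\Pi_s\,a\,\Gamma(\log d)^{-1/2}\le(\log d)^{-1/2+o(1)},\qquad s\le s_3 .$$

By (20) and induction, the pairs with indices $j$ and $j'$ differ by at most $\eta_s$ whenever $|j-j'|\le\delta$.

Consider the vectors $\tilde z^s=\alpha^sx+\beta^s\zeta$, and note that $\tilde z^0=G^{t_2}z^0$. Let $\zeta'$ be obtained by orthonormalizing $\zeta$ against $x$ in window $k$. By (14), $|\zeta-\zeta'|_k\lesssim d^{-1/2}$, and so $|\tilde z^s-\alpha_k^sx-\beta^s_k\zeta'|_k\le4\eta_s$. It follows that $|M_k(\tilde z^s)-\tilde z^{s+1}|_k\le C\eta_{s+1}$. By (2), $\|M(\tilde z^s)-\tilde z^{s+1}\|\le C\eta_{s+1}$.

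Starting from (19), we obtain by induction that

$$\|\bar z^{t_2+s}-\tilde z^s\|\le C(s+1)\eta_s,\qquad s\le s_3.$$

Indeed, by (2) and (A3) this bound makes all local distances between the two points at most $(\log d)^{-1/4+o(1)}=o(1/\Gamma)$. So the segment between them is admissible, $\|J\|\le L_s$ on it, and $L_s\eta_s=\eta_{s+1}$.

With $T_1=t_2+s_3$ we get $\|\bar z^{T_1}-(\operatorname{sgn}f)x\|\le(\log d)^{-1/2+o(1)}$. Together with (20), this gives the bound on $\mathcal D$ and $\max_k|c_k(\bar z^{T_1})-\operatorname{sgn}f_k|=o(1)$. Claim 2 follows. These steps contribute at most $\Gamma^C/a$ to the product.

**Step 4: relaxation.** By (17), $\mathcal D(\bar z^t)\le(\log d)^{-1+o(1)}=o(\lambda)$ for all $t\ge T_1$, so Lemma 13 applies at all these times. Claim 3 follows with $T_2=T_1+\lceil C\lambda^{-2}\Gamma\rceil$. Since $t_2\le\log d/\log(9/4)$, we have $T_2\le T$ if the constant in $T$ is large enough.

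Lemma 13 and (12) also give $\|J(\bar z^t)\|\le1+(\log d)^{-1/4+o(1)}$. There are at most $(\log d)^{1+o(1)}$ steps between $T_1$ and $T_2$, so they contribute $d^{o(1)}$ to the product. As $1/a_{t_1}\le d^{1/2-3\gamma}$, claim 1 follows. ∎

### 4.6 Proofs of the main results

*Proof of Theorem 2* Condition on a starting point for which (14) and Lemma 14 hold. The points $\bar z^t$ with $t_1\le t<T_2$ are then fixed, and there are at most $(\log d)^2$ of them. W.h.p., Lemma 8 holds at all of them.

Let $\varepsilon_t=\|z^t-\bar z^t\|$. As long as $\varepsilon_t\le d^{-0.9\gamma}$, Lemma 8 gives

$$\varepsilon_{t+1}\le\big(\|J(\bar z^t)\|+d^{-\gamma/4}\big)\varepsilon_t+\tilde O(d^{-1/2+2\gamma}).$$

By Lemma 10, claim 1 of Lemma 14 and induction, w.h.p.

$$\varepsilon_t\le d^{-1/2+2\gamma}\,d^{1/2-3\gamma+o(1)}=d^{-\gamma+o(1)},\qquad t_1\le t\le T_2. \tag{21}$$

If $W=0$, then claim 3 and (21) place $z^{T_2}$ in the region of Lemma 11. This gives the first alternative.

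Suppose that $W\ne0$. By claim 2 and (17), the expectation of $\mathcal L(\bar z^{T_1})$ over the probe is at most $(\log d)^{-1+o(1)}$. The function $\sqrt{\mathcal L}$ is $\sqrt\sigma$-Lipschitz. Markov's inequality and (21) therefore give, w.h.p., $\mathcal L(z^{T_1})\le(\log d)^{-3/4}=o(\lambda)$. By (21), we also have $\operatorname{wind}(z^{T_1})=W$.

Lemma 12 now shows that $\operatorname{wind}(z^t)=W$ for all $t\ge T_1$. A polygon with nonzero winding number cannot lie in an open half-plane whose boundary contains the origin. So for each $|s|=1$ there is $k$ with $\operatorname{Re}(\bar s\,c_k(z^t))\le0$. Then $|z^t-sx|_k\ge|c_k(z^t)-s|\ge1$, and (2) gives $\|z^t-sx\|\ge\sqrt\lambda$. This is the second alternative.

The two alternatives exclude each other, and $\mathbb P(W=0)=P(\tau)$. ∎

*Proof of Theorem 1* Here $\lambda=1$ and $\tau=\infty$, so $W=0$ almost surely. The preceding proof applies with the factor $2/3$ from Lemma 11. It applies to every sequence of unit vectors $x(d)$, so the convergence is uniform in $x$. ∎

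*Proof of Corollary 4* We have $|x^{[1]}-\omega^kx|_k\le2\pi\lambda$. Hence $\mathbb E\mathcal L(x^{[1]})\le C\lambda^2$, and w.h.p. $\mathcal L(x^{[1]})\le\lambda^{3/2}$. Every $z$ with $\|z-x^{[1]}\|\le\lambda$ then satisfies $\mathcal L(z)\le C\lambda^{3/2}$ and $c_k(z)=\omega^k+O(\sqrt\lambda)$. Thus $\operatorname{wind}(z)=1$. By Lemma 12 the winding number remains $1$, and the half-plane argument above applies. ∎

*Proof of Proposition 3* The case $\tau=\infty$ is trivial, so let $\tau<\infty$. Condition on all coefficients except $\xi_0$. The event $\min|\Xi_\tau|\le\varepsilon$ requires $\xi_0$ to lie within $\varepsilon$ of a fixed curve, whose expected length is at most $C\sum_\nu|\nu|e^{-b\nu^2}\le C/b$. Hence

$$\mathbb P(\min|\Xi_\tau|\le\varepsilon)\le C(\varepsilon/b+\varepsilon^2), \tag{22}$$

and almost surely there are no zeros.

If the modulus of the term with index $\nu$ exceeds the sum of the moduli of all other terms, the winding number is $\nu$. This has positive probability for $\nu=0$ and for $\nu=1$. For $\nu=0$ its probability tends to one as $\tau\to\infty$.

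Finally, let $b\to0$ and fix an integer $j$. The series $\sum_\nu\xi_\nu e^{-b(\nu-j)^2}e^{2\pi i\nu s}$ has the law of $e^{2\pi ijs}\Xi_\tau(s)$, so its winding number has the law of $W+j$. Truncate both this series and $\Xi_\tau$ to $|\nu|\le R=b^{-3/5}$. The discarded tails have expected supremum smaller than any power of $b$. By (22), with probability tending to one the truncation changes neither winding number.

The truncated coefficient vectors are Gaussian with independent entries, and the logarithms of their variance ratios are $2b(2\nu j-j^2)=o(1)$. Their relative entropy is therefore $O_j(b^2R^3)=O_j(b^{1/5})$. Pinsker's inequality gives $\mathbb P(W=0)-\mathbb P(W=-j)\to0$. Summing over $j=1,\dots,m$ shows that $\limsup_{\tau\to0}P(\tau)\le1/m$ for every $m$. ∎

## 5 Conclusion

For noiseless STFT magnitudes with one Gaussian probe of full length, randomly initialized Error Reduction recovers any fixed object with high probability, and it converges linearly after logarithmically many steps. For pure phase objects this persists as long as $\delta\gg d/\sqrt{\log d}$. At that scale, the winding number of a Gaussian loop decides between linear convergence and permanent failure.

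The results are asymptotic and concern the one-dimensional periodic model with all scan positions. They do not cover the regime $(\delta/d)^2\log d\to0$, objects of varying modulus when $\delta<d$, sparser scans or noise. The two-dimensional problem, in which the analogous Gaussian profile can have zeros, is a natural next step.
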